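# Tight Bounds for Pricing Viral Advertising under an Unknown Common Acceptance Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser can start a cascade in a social network by splitting a budget into offers, each accepted with a probability that is concave in its size. Zhang, Qian, Li and Lu showed that greedy pricing obtains a constant fraction of the optimal spread when these acceptance curves are known. They left the empirical study of the curves as future work. We determine how far the assumption of a known curve can be weakened.

Suppose that $n$ users share one unknown concave curve and that an offer of the whole budget is always accepted. All offers are made at once, after a survey of $s\ge 0$ independent valuations. Let $M=n/(s+1)$. As $M\to\infty$, the best approximation ratio against an advertiser who knows the curve is
$$\Big(\frac18+o(1)\Big)\Big(\frac{\ln M}{\ln\ln M}\Big)^2$$
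in the directed Coverage and Independent Cascade models. The lower bound holds for randomized strategies with unlimited computation, and a polynomial-time strategy matches it. In the Linear Threshold and undirected Coverage models the ratio has the same order. A constant ratio requires either a survey of $\Omega(n)$ valuations or a budget $\Omega(\log^2 M)$ times larger, and either one suffices.

**Keywords:** Viral advertising · Influence maximization · Prior-independent pricing · Lower bounds

## 1 Introduction

A viral campaign begins with people who agree to share an advertisement in return for a reward. Zhang et al. [16] model this step by giving each user a concave *acceptance curve*, which maps an offered price to the probability of sharing. Their DiscreteGreedy strategy hands out the budget in small pieces, and its guarantee approaches $1-1/e$ as the pieces shrink.

The strategy takes the curves as input. A platform can read the network from its own records, but it has to guess or estimate how people respond to money. This is the first direction for future work listed in [16]. It raises a quantitative question: how much of the guarantee survives when the curve is replaced by a survey, or by no information at all?

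An advertiser who does not know the curve faces two uncertainties. The first is the price beyond which paying more stops helping, which determines *how many* users to approach. The second is the chance that such an offer succeeds, which determines *which* users to approach. When most offers fail, it pays to approach many users with the same valuable audience. When most succeed, this overlap is wasted. We show that the two uncertainties multiply, and we find their exact asymptotic cost.

### 1.1 Our Results

Assume that all users share one unknown concave curve $F$, that the whole budget buys any single user with certainty, and that offers are simultaneous. The advertiser sees $s$ independent samples from $F$. Write
$$M=\frac{n}{s+1},\qquad \Phi(M)=\Big(\frac{\ln M}{\ln\ln M}\Big)^2 .$$
All $o(1)$ terms refer to $M\to\infty$ and are uniform in $s$.

- We construct networks on which every strategy loses a factor of $(1/8-o(1))\Phi(M)$ in the directed Coverage and Independent Cascade models. For the Linear Threshold and undirected Coverage models we obtain the constant $1/32$ (Theorem 1). The hard curves are mixtures of just two uniform distributions.
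- We give a strategy with ratio $(1/8+o(1))\Phi(M)$ for every monotone submodular influence function. It runs in polynomial time in all the models above (Theorems 2 and 3).
- We determine what it costs to recover a constant ratio. With the original budget, a survey of linear size is necessary and sufficient. With a smaller survey, the budget must grow by a factor of $\Theta(\log^2M)$ (Corollary 1).

For example, a survey of $n^{0.99}$ people improves the worst-case ratio by only a constant factor over no survey.

### 1.2 Related Work

Kempe et al. [11] established the submodularity of the standard diffusion models and also studied continuous marketing actions. Partial incentives were developed further by Demaine et al. [5], Zhang et al. [16] and Yang et al. [15]. All of these take the users' responses as given. Robust influence maximization [10] and robust budget allocation [13] allow uncertain parameters. They study how to compute a good robust solution, whereas we bound the loss that even the best such solution must suffer.

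A second line of work concerns posted prices in procurement. Balkanski and Hartline [3] treat known cost distributions. Without a prior, Badanidiyuru et al. [1] obtain a logarithmic ratio for submodular objectives under random arrivals, and Charalampopoulos et al. [4] improve this to a constant. Balkanski et al. [2] prove a logarithmic lower bound for deterministic posted prices against adversarial costs. These mechanisms make offers sequentially and pay only for accepted ones. In the model of [16], offers are simultaneous and all count against the budget. We know of no earlier polylogarithmic guarantee, or matching lower bound, for this model with an unknown curve.

The closest work in spirit seeks one solution that is good for every concave function. Examples are the simultaneous optimization of Goel and Meyerson [7] and oblivious network design [9]. Hedging over geometrically spaced scales is a standard idea in this area and in posted pricing, and we borrow it. In our problem the unknown function sits inside a submodular objective, which creates a second scale to hedge over. Our use of the survey combines Grenander's concave majorant [8] with the idea of distrusting extreme samples from Dhangwatnotai et al. [6]. The greedy estimates follow Nemhauser et al. [12].

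## 2 Preliminaries

### 2.1 Pricing Model

Scale the budget to $1$. Let $\mathcal F$ be the class of continuous, nondecreasing, concave functions $F:[0,1]\to[0,1]$ with $F(0)=0$ and $F(1)=1$. The users draw independent valuations from one distribution function $F\in\mathcal F$, so an offer $p$ is accepted with probability $F(p)$. The linear and square-root curves in the experiments of [16] belong to $\mathcal F$ when their threshold is at most the budget. Concavity gives
$$F(p)\ge p,\qquad F(p)\le \frac p\tau F(\tau)\quad(0<\tau\le p\le1). \tag{1}$$

### 2.2 Information Diffusion Models

Let $\sigma(S)$ be the expected number of active users when the set $S$ accepts, counting $S$ itself.

- *Coverage.* Each member of $S$ activates its out-neighbors, and the process stops.
- *Independent Cascade (IC).* Each newly active user activates each out-neighbor independently, with a probability attached to the edge.
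- *Linear Threshold (LT).* A user becomes active when the weight of its active in-neighbors reaches a threshold drawn uniformly from $[0,1]$. Its incoming weights sum to at most $1$.

In each model $\sigma$ is monotone and submodular with $\sigma(\emptyset)=0$ [11,16]. Our upper bound on the ratio uses only these properties.

For $\mathbf x\in[0,1]^n$, let $G(\mathbf x)=\mathbb E\,\sigma(S)$, where $S$ contains each user $i$ independently with probability $x_i$. We need some standard facts (see [14]).

**Lemma 1.** *For $\mathbf x,\mathbf y\in[0,1]^n$:*

*(a) $G$ is nondecreasing and affine in each coordinate, $\partial_iG$ is nonincreasing, and $\partial_iG(\mathbf 0)=\sigma(\{i\})$.*

*(b) If $\mathbf y\le\lambda\mathbf x$ and $\lambda\ge1$, then $G(\mathbf y)\le\lambda G(\mathbf x)$.*

*(c) $G(\mathbf y)\le G(\mathbf x)+\sum_i(y_i-x_i)^+\,\partial_iG(\mathbf x)$.*

*(d) $G(\mathbf x\vee\mathbf y)\le G(\mathbf x)+G(\mathbf y)$, where $\vee$ is the coordinatewise maximum.*

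*Proof.* Part (a) follows from $\partial_iG(\mathbf x)=\mathbb E[\sigma(S\cup\{i\})-\sigma(S\setminus\{i\})]$. Hence $G$ is concave along nonnegative directions. The segment from $\mathbf 0$ to $\mathbf y$ gives $G(\mathbf y)/\lambda\le G(\mathbf y/\lambda)\le G(\mathbf x)$, which is (b). The segment from $\mathbf x$ to $\mathbf x\vee\mathbf y$ gives (c). For (d), generate all three random sets from the same uniform thresholds and use $\sigma(S\cup S')\le\sigma(S)+\sigma(S')$. □

### 2.3 Problem and Optimization Objective

For prices $\mathbf p\in[0,1]^n$, define
$$f_F(\mathbf p)=G\big(F(p_1),\dots,F(p_n)\big),\qquad OPT_F=\max\Big\{f_F(\mathbf p):\sum_ip_i\le1\Big\}.$$
This is the optimization problem of [16].

A *strategy* sees the network and a *survey* of $s$ independent draws from $F$, which are also independent of the users' valuations. It then outputs $\mathbf p$, possibly at random. It has *ratio* $\rho$ if
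$$\mathbb E f_F(\mathbf p)\ge OPT_F/\rho\qquad\text{for every }F\in\mathcal F.$$
A strategy has *budget* $\Gamma$ if $\sum_ip_i\le\Gamma$ always holds. Unless stated otherwise, $\Gamma=1$. The benchmark $OPT_F$ always has budget $1$.

A survey can simulate $s$ adaptive trial offers to people outside the campaign, so our lower bounds cover such trials too.

## 3 A Lower Bound

We build a network from many blocks and assign a curve to each block. Under that curve, almost all the attainable spread comes from money spent on that block. The survey will be too small to reveal which curve is in force.

Fix integers $\omega\ge2$, $\Lambda\ge2\omega^2$, $J\ge0$ and $\Gamma\ge1$. Put
$$I=\{(j,l):0\le l\le j\le J\},\qquad Q=\Gamma\Lambda\omega^{2J}.$$
Two further parameters depend on the diffusion model:

- For directed Coverage and IC, let $\kappa=1$ and $h=1$.
- For LT and undirected Coverage, let $\kappa=2$ and $h=(s+1)Q\Lambda^J$.

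**The network.** For each $(j,l)\in I$ there is a block of $g_l$ disjoint teams. Each team has $r_{jl}$ *promoters* and $w_{jl}$ *followers*, where
$$g_l=Q\Lambda^l,\qquad r_{jl}=(s+1)Q\Lambda^{j-l},\qquad w_{jl}=h\Gamma\Lambda\,\omega^{2J-j-l}.$$
The block has $k_j=g_lr_{jl}=(s+1)Q^2\Lambda^j$ promoters in total. Note that $h\Gamma\Lambda\le w_{jl}\le hQ$.

In the Coverage and IC models, every promoter has an edge to every follower of its team. In IC these edges have probability $1$. In LT, the promoters of a team form a directed cycle, and each follower has one incoming edge from a promoter of the team. All these edges have weight $1$.

A block has at most $(s+1)Q^3\Lambda^{\kappa J}$ promoters and at most that many followers. The network therefore fits into $n$ users if
$$2|I|\,Q^3\Lambda^{\kappa J}\le M. \tag{2}$$
Any remaining users are isolated.

Say that $S$ *hits* a team if it contains one of the team's promoters. Let $\sigma_0(S)$ be the number of followers in teams hit by $S$. In every model,
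$$\sigma_0(S)\le\sigma(S)\le\sigma_0(S)+2h|S|. \tag{3}$$
Indeed, apart from the followers counted by $\sigma_0$, a member of $S$ activates only itself when $\kappa=1$. When $\kappa=2$, it may also activate the at most $h$ promoters of its team.

**The curves.** For $(j,l)\in I$, let
$$\delta_{jl}=\frac1{\omega r_{jl}},\qquad F_{jl}(p)=\delta_{jl}\min\{1,k_jp\}+(1-\delta_{jl})\,p .$$
This is a mixture of the uniform distributions on $[0,1/k_j]$ and $[0,1]$, and it belongs to $\mathcal F$.

**Lemma 2.** *Suppose (2) holds. For every strategy with budget $\Gamma$ and survey size $s$, there is a curve $F=F_{jl}$ such that*
$$\frac{\mathbb Ef_F(\mathbf p)}{OPT_F}\le\frac{\Gamma}{(1-1/\omega)^3\,|I|}+\frac{19\omega^3}{\Lambda}.$$

*Proof.* **The informed optimum.** Fix $(j,l)$. Write $F=F_{jl}$, $\delta=\delta_{jl}$ and $V_{jl}=g_lw_{jl}/\omega$. Offer $1/k_j$ to every promoter of block $(j,l)$. Each accepts with probability at least $\delta$, so each team of the block is hit with probability at least $1-e^{-1/\omega}\ge(1-1/\omega)/\omega$. Thus
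$$OPT_F\ge(1-1/\omega)V_{jl}. \tag{4}$$

**A fixed price vector.** Let $\sum_ip_i\le\Gamma$, and let $c_{j'l'}$ be the total offered to the promoters of block $(j',l')$. Put $u_i=\delta\min\{1,k_jp_i\}$, so that $F(p_i)\le u_i+p_i$.

A team is hit with probability at most $\min\{1,\sum u_i\}+\sum p_i$, where both sums run over its promoters. Since $\delta k_j=g_l/\omega$, the expected number of users who accept is at most $\Gamma(g_l/\omega+1)$. By (3),
$$f_F(\mathbf p)\le\sum_{(j',l')\in I}w_{j'l'}\min\{g_{l'},\ \delta k_{j'},\ \delta k_jc_{j'l'}\}+hQ\Gamma+2h\Gamma\Big(\frac{g_l}\omega+1\Big).$$
We have $V_{jl}\ge g_lh\Gamma\Lambda/\omega$ and $g_l\ge Q\ge\omega$. Hence the last two terms together are at most $V_{jl}(\omega+4)/\Lambda\le V_{jl}\,\omega^3/\Lambda$.

Put $\alpha=j-j'$ and $\beta=l-l'$. The term of block $(j',l')$, divided by $V_{jl}$, equals
$$\omega^{\alpha+\beta}\min\{\omega\Lambda^{-\beta},\ \Lambda^{-\alpha},\ c_{j'l'}\}.$$
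If $d=\max\{\alpha,\beta\}\ge1$, the minimum is at most $\omega\Lambda^{-d}$. The sum of $\omega^{\alpha+\beta}$ over all integer pairs with $\alpha,\beta\le d$ is at most $4\omega^{2d}$. These blocks therefore contribute at most
$$4\omega\sum_{d\ge1}(\omega^2/\Lambda)^d\le8\omega^3/\Lambda .$$
For the other blocks, bound the minimum by $c_{j'l'}$. This gives
$$\frac{f_{F_{jl}}(\mathbf p)}{V_{jl}}\le\frac{9\omega^3}\Lambda+\sum_{j'\ge j,\ l'\ge l}\omega^{-(j'-j)-(l'-l)}\,c_{j'l'}.$$

Now sum over $(j,l)\in I$. Each $c_{j'l'}$ receives a total coefficient of at most $(1-1/\omega)^{-2}$, and $\sum c_{j'l'}\le\Gamma$. With (4) we obtain
$$\frac1{|I|}\sum_{(j,l)\in I}\frac{f_{F_{jl}}(\mathbf p)}{OPT_{F_{jl}}}\le\frac{\Gamma}{(1-1/\omega)^3|I|}+\frac{18\omega^3}\Lambda. \tag{5}$$

**The survey.** Let $\mathbf p^0$ be the output of the strategy when its survey comes from the uniform distribution on $[0,1]$. The law of $\mathbf p^0$ does not depend on $(j,l)$. So (5) holds in expectation for $\mathbf p^0$, and some curve $F=F_{jl}$ does no better than this average.

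A survey from $F_{jl}$ can be coupled with a uniform survey so that the two differ with probability at most $s\delta_{jl}\le1/Q\le1/(\Gamma\Lambda)$. Using the same internal randomness, the outputs agree whenever the surveys do. In all cases, (1) and Lemma 1(b) give $f_F(\mathbf p)\le\Gamma f_F(\mathbf p/\Gamma)\le\Gamma\,OPT_F$. The true survey thus adds at most $1/\Lambda$ to the expected fraction of $OPT_F$, and the lemma follows. □

**Theorem 1.** *For every $n$ and $s$ with $M$ sufficiently large, there is a network of $n$ users on which every strategy has ratio at least*

- *$(1/8-o(1))\Phi(M)$ in the directed Coverage and IC models;*
- *$(1/32-o(1))\Phi(M)$ in the LT and undirected Coverage models.*

*Proof.* Take $\Gamma=1$, $\Lambda=\lceil\ln^2M\rceil$ and $\omega=\lceil\sqrt{\ln\ln M}\rceil$. Let $J$ be the largest integer satisfying (2). The logarithm of the left side of (2) is
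$$\ln(2|I|)+3\ln\Lambda+6J\ln\omega+\kappa J\ln\Lambda .$$
Since $\ln\omega=o(\ln\Lambda)$, we get
$$J=(1+o(1))\frac{\ln M}{2\kappa\ln\ln M},\qquad |I|=\binom{J+2}2=(1+o(1))\frac{\Phi(M)}{8\kappa^2}.$$
Moreover, $|I|\,\omega^3/\Lambda=O((\ln\ln M)^{-1/2})$. The bound in Lemma 2 is therefore $(1+o(1))/|I|$. □

## 4 Pricing Strategies for an Unknown Curve

The construction suggests a strategy: guess both the price and the acceptance probability on a coarse grid, and give an equal share of the budget to each guess. We show that the coarseness of the grid costs only an *additive* term in the ratio. This is what allows the leading constants to match.

### 4.1 A Hedged Greedy Strategy

Assume $M\ge1$, discarding samples if necessary. The strategy has an integer parameter $\Lambda\ge16$ and a real parameter $R$ with $\Lambda\le R\le\Lambda^3$.

Let $b$ be the least nonnegative integer with $\Lambda^b\ge n$. Let $a$ be the largest positive integer with $\Lambda^{a+2}\le s$, or $a=0$ if there is none. The survey will handle acceptance probabilities above $\Lambda^{-a}$, and the guesses will handle the rest. Define
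$$\tau_j=\frac1{R\Lambda^j},\qquad T=\{(j,l):0\le j\le b,\ a\le l\le j+3\}.$$
The pair $(j,l)$ represents the guess that price $\tau_j$ is accepted with probability about $\Lambda^{-l}$.

We have $a\le b$, $\Lambda^{a+3}\ge s+1$ and $\Lambda^{b-1}<n$. Hence $b-a\le\log_\Lambda M+4$, and
$$|T|\le\tfrac12(b-a+4)(b-a+5)\le K:=\tfrac12(\log_\Lambda M+9)^2. \tag{6}$$

When $a\ge1$, let $\hat F$ be the empirical distribution function of the survey. Let $\bar F$ equal $\hat F$ where $\hat F\ge2\Lambda/s$, and $0$ elsewhere. Let $\tilde F$ be the least concave majorant of $\bar F$ on $[0,1]$. Almost surely, $\tilde F$ is a piecewise linear member of $\mathcal F$.

**Algorithm 1.** *HedgedGreedy*$(\Lambda,R)$

1. Set $\mathbf P\leftarrow\mathbf 0$.
2. For each $(j,l)\in T$:
   - Start from $S=\emptyset$. Repeat $\min\{\Lambda^j,n\}$ times: add a user $i\notin S$ maximizing $\partial_iG(\Lambda^{-l}\mathbf 1_S)$.
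   - Call the resulting list $S_{jl}$. Set $P_i\leftarrow\max\{P_i,\tau_j\}$ for all $i\in S_{jl}$.
3. If $a\ge1$:
   - Run DiscreteGreedy [16] for the curve $\tilde F$. That is, start from $\mathbf q=\mathbf 0$ and, $n$ times, add $1/n$ to the coordinate that increases $f_{\tilde F}$ most.
   - Set $P_i\leftarrow\max\{P_i,(\Lambda/R)q_i\}$ for all $i$.
4. Return $\mathbf P$.

Fix the true curve $F$ and an optimal price vector $\mathbf p^*$. Split its acceptance probabilities into two vectors. Let $y_i=F(p_i^*)$ if this is at most $\Lambda^{-a}$, and $y_i=0$ otherwise. Let $y_i'=F(p_i^*)-y_i$. Write $A=f_F(\mathbf P)$.

**Lemma 3.** *For every outcome of the survey, $G(\mathbf y)\le(\Lambda+R)A$.*

*Proof.* Put $x_i=F(P_i)$ and $z_i=\min\{1,\Lambda x_i\}$. By Lemma 1(b,c),
$$G(\mathbf y)\le\Lambda A+\sum_{i:\,y_i>z_i}y_i\,\partial_iG(\mathbf z).$$
Since $\sum_ip_i^*\le1$, it suffices to bound each summand by $Rp_i^*A$.

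Fix $i$ with $y_i>z_i$. Every list $S_{bl}$ contains all users, so $P_i\ge\tau_b>0$. Also $F(p_i^*)>\Lambda F(P_i)$, and so (1) gives
$$p_i^*>\Lambda P_i. \tag{7}$$
Let $j\in\{0,\dots,b\}$ be the least index with $\tau_j\le p_i^*$, and put $\delta=F(\tau_j)$. Then
$$\Lambda^{-j-3}\le\tau_j\le\delta\le y_i\le\Lambda^{-a}.$$
The integer $l$ with $\Lambda^{-l-1}<\delta\le\Lambda^{-l}$ therefore satisfies $(j,l)\in T$. Write $S=S_{jl}$. Every member of $S$ is offered at least $\tau_j$, so
$$\mathbf x\ge\delta\mathbf 1_S,\qquad\mathbf z\ge\Lambda^{-l}\mathbf 1_S. \tag{8}$$
We claim that
$$\delta\Lambda^j\,\partial_iG(\mathbf z)\le A. \tag{9}$$

Suppose first that $j=0$. Then $S$ consists of one user $v$ of largest individual influence, and
$$\delta\,\partial_iG(\mathbf z)\le\delta\sigma(\{v\})=G(\delta\mathbf 1_S)\le A .$$

Now suppose that $j\ge1$. By the choice of $j$ we have $p_i^*<\Lambda\tau_j$, so (7) gives $P_i<\tau_j$. Hence $i\notin S$. This means that $S$ was built in exactly $\Lambda^j$ steps, and $i$ was available at each of them. By the greedy rule, Lemma 1(a) and (8), each step increased $G(\Lambda^{-l}\mathbf 1_S)$ by at least $\Lambda^{-l}\partial_iG(\mathbf z)$. Thus
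$$\Lambda^j\Lambda^{-l}\,\partial_iG(\mathbf z)\le G(\Lambda^{-l}\mathbf 1_S)\le\frac{\Lambda^{-l}}\delta\,G(\delta\mathbf 1_S)\le\frac{\Lambda^{-l}}\delta A,$$
where the middle step is Lemma 1(b). The guessed probability $\Lambda^{-l}$ cancels, which proves (9).

Finally, $y_i\le(p_i^*/\tau_j)\delta$ by (1). So (9) gives $y_i\,\partial_iG(\mathbf z)\le p_i^*A/(\tau_j\Lambda^j)=Rp_i^*A$. □

### 4.2 Using the Survey

For the remaining vector $\mathbf y'$, constant-factor estimates are enough.

**Lemma 4.** *Let $a\ge1$. With probability at least $1-8/\Lambda$, we have $\tilde F\le3F$ everywhere, and $\tilde F(p)\ge F(p)/4$ whenever $F(p)>\Lambda^{-a}$.*

*Proof.* For each integer $t\ge0$ with $\theta_t:=2^t\Lambda/s\le1$, let $\pi_t$ be the least price with $F(\pi_t)=\theta_t$. Chebyshev's inequality gives
$$\Pr\big[\,|\hat F(\pi_t)-\theta_t|\ge\theta_t/2\,\big]\le\frac4{2^t\Lambda}.$$
With probability at least $1-8/\Lambda$, none of these events occurs. Assume this.

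If $F(p)<\theta_0$, then $\hat F(p)<2\Lambda/s$, so $\bar F(p)=0$. Otherwise, choose $t$ with $\theta_t\le F(p)<2\theta_t$. Then $\hat F(p)\ge\theta_t/2\ge F(p)/4$. If $2\theta_t\le1$, comparison with $\pi_{t+1}$ gives $\hat F(p)\le3\theta_t\le3F(p)$. If $2\theta_t>1$, then $\hat F(p)\le1<2F(p)$.

Thus $3F$ is a concave majorant of $\bar F$, and $\tilde F\le3F$. Finally, suppose $F(p)>\Lambda^{-a}$. Since $\Lambda^{-a}\ge\Lambda^2/s\ge8\Lambda/s$, we have $\hat F(p)\ge2\Lambda/s$. Hence $\tilde F(p)\ge\bar F(p)=\hat F(p)\ge F(p)/4$. □

The next bound is the usual greedy argument with rounding (compare [5,12]).

**Lemma 5.** *The vector $\mathbf q$ in step 3 satisfies $f_{\tilde F}(\mathbf q)\ge OPT_{\tilde F}/3$.*

*Proof.* Let $\mathbf q^*$ be optimal for $\tilde F$. Consider a step with current vector $\mathbf q$ and gain $\Delta$. By concavity and monotonicity,
$$\big(\tilde F(q_i^*)-\tilde F(q_i)\big)^+\le\lceil nq_i^*\rceil\big(\tilde F(q_i+1/n)-\tilde F(q_i)\big).$$
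Lemma 1(a,c) then gives $OPT_{\tilde F}-f_{\tilde F}(\mathbf q)\le\Delta\sum_i\lceil nq_i^*\rceil\le2n\Delta$. After $n$ steps, the remaining gap is at most $e^{-1/2}OPT_{\tilde F}\le\frac23OPT_{\tilde F}$. □

**Theorem 2.** *Let $\sigma$ be monotone and submodular with $\sigma(\emptyset)=0$. For $M\ge1$, integer $\Lambda\ge16$ and $\Lambda\le R\le\Lambda^3$, Algorithm 1 has budget $(K+\Lambda)/R$ and ratio at most*
$$\frac{R+\Lambda+36R/\Lambda}{1-8/\Lambda}.$$

*Proof.* Each list costs at most $\Lambda^j\tau_j=1/R$, and step 3 costs at most $\Lambda/R$. The budget bound follows from (6).

If $a=0$, then $\mathbf y'=\mathbf 0$. Otherwise, on the event of Lemma 4, we combine Lemma 1(b), Lemma 5 and (1) to get
$$G(\mathbf y')\le4\,OPT_{\tilde F}\le12f_{\tilde F}(\mathbf q)\le36f_F(\mathbf q)\le\frac{36R}\Lambda f_F\Big(\frac\Lambda R\mathbf q\Big)\le\frac{36R}\Lambda A .$$
By Lemma 1(d) and Lemma 3, with probability at least $1-8/\Lambda$,
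$$OPT_F\le G(\mathbf y)+G(\mathbf y')\le(R+\Lambda+36R/\Lambda)A .$$
Taking expectations completes the proof. □

### 4.3 How to Choose $\Lambda$?

A larger $\Lambda$ means fewer guesses, but it also enters the ratio additively. We take it slightly smaller than the number of guesses.

**Theorem 3.** *For every monotone submodular $\sigma$ with $\sigma(\emptyset)=0$, there is a strategy with budget $1$ and ratio $(1/8+o(1))\Phi(M)$. In the Coverage, IC and LT models it can be implemented in polynomial time. The optimal worst-case ratio is therefore $(1/8+o(1))\Phi(M)$ for directed Coverage and IC, and $\Theta(\Phi(M))$ for LT and undirected Coverage.*

*Proof.* Set $\Lambda=\lceil\ln^2M/(\ln\ln M)^3\rceil$ and $R=K+\Lambda$, so the budget is $1$. Since $\ln\Lambda=(2+o(1))\ln\ln M$, we have $K=(1/8+o(1))\Phi(M)$ and $\Lambda=o(K)$. For large $M$, both $\Lambda\ge16$ and $R\le\Lambda^3$ hold. Theorem 2 gives the ratio, and Theorem 1 gives the matching lower bounds.

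Algorithm 1 evaluates $G$ polynomially many times. In the Coverage model,
$$G(\mathbf x)=\sum_v\Big(1-\prod_{i\text{ covers }v}(1-x_i)\Big),$$
which is computed exactly.

In IC and LT, $\sigma(S)$ is the expected number of users reachable from $S$ in a random subgraph that can be sampled efficiently [11]. Replace $\sigma$ by its average over $n^5$ such subgraphs. For nonempty $S$ we have $1\le\sigma(S)\le n$. Hoeffding's inequality and a union bound show that, with probability at least $1-2e^{-n}$, the average is within a factor $1\pm1/n$ of $\sigma(S)$ for every $S$. The same then holds for $G$. The average is a mean of coverage functions, so the formula above evaluates it. The ratio changes by a factor of $1+o(1)$. □

**Corollary 1.** *In each of the models of Theorem 1:*

*(i) With budget $1$, the optimal worst-case ratio stays bounded if and only if $s+1=\Omega(n)$.*

*(ii) For every fixed $\rho\ge136$, the least budget with which ratio $\rho$ can be guaranteed on all networks is $\Theta(\log^2M)$ as $M\to\infty$. The lower bound holds for every fixed $\rho\ge1$.*

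*Proof.* (i) Necessity follows from Theorem 1. If $M$ is bounded, then $K+\Lambda\le\Lambda^3$ for a large enough constant $\Lambda$. Theorem 2 with $R=K+\Lambda$ then gives a constant ratio.

(ii) Theorem 2 with $\Lambda=R=16$ gives ratio $136$ and budget $O(\log^2M)$.

Conversely, suppose that an integer budget $\Gamma\le\lceil\ln^2M\rceil$ guarantees ratio $\rho$. Apply Lemma 2 with $\omega=2$ and $\Lambda=\lceil304\rho\rceil$. Condition (2) permits $J=\Omega(\log M)$, with a constant depending on $\rho$. The lemma gives $1/\rho\le8\Gamma/|I|+1/(2\rho)$. Hence $\Gamma\ge|I|/(16\rho)=\Omega(\log^2M)$. □

## 5 Comparisons

We compare these bounds, in the worst case, with simpler strategies and with two variants of the problem.

**Uniform and Proportional pricing.** Two baselines of [16] ignore the curve. Both lose a polynomial factor, even for $F(p)=p$ under directed Coverage.

On a star directed away from its hub, equal prices give spread below $2$, while $OPT_F=n$.

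For prices proportional to the out-degrees $d_i$, take a star on half of the users and split the rest into cliques of size $\Theta(\sqrt n)$. The spread is at most $1+\sum_id_i^2/\sum_id_i=O(\sqrt n)$, while $OPT_F=\Omega(n)$.

**Influence without overlap.** If $\sigma$ is additive and ties are broken consistently, the list $S_{jl}$ does not depend on $l$. Theorem 2 then holds with $\log_\Lambda M+8$ in place of $K$. Taking $\Lambda=\lceil\ln M/(\ln\ln M)^2\rceil$ gives ratio $(1+o(1))\ln M/\ln\ln M$. The square in Theorem 1 is thus caused by overlapping audiences.

**Unrelated curves.** A polylogarithmic ratio needs some link between the users' curves.

**Proposition 1.** *If every user has its own unknown curve in $\mathcal F$ and there is no survey, the optimal worst-case ratio is $\Theta(\sqrt n)$.*

*Proof.* For the lower bound, take a network without edges and let $k=\lfloor\sqrt n\rfloor$. Give a uniformly random set of $k$ users the curve $\min\{1,kp\}$, and give the others the curve $p$. The informed optimum is at least $k$. Any strategy has expected spread at most $1+k^2/n\le2$.

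For the upper bound, offer $1/(2n)$ to everyone and a further $1/2$ to a user $v$ of largest individual influence. The resulting spread $A$ is at least $\sigma(\{v\})/2$. At most $\sqrt n$ users have an optimal price of at least $1/\sqrt n$, and together they yield at most $\sqrt n\,\sigma(\{v\})\le2\sqrt nA$. By (1) and Lemma 1(b), the other users also yield at most $2\sqrt nA$. Lemma 1(d) gives ratio $4\sqrt n$. □

## 6 Conclusion

For simultaneous offers under a common concave curve with $F(1)=1$, we determined how the guarantee of viral pricing depends on what is known about the curve. With $s$ sampled valuations, the loss has order $(\ln M/\ln\ln M)^2$, where $M=n/(s+1)$. The leading constant is exactly $1/8$ for directed Coverage and IC. A constant-factor guarantee therefore cannot be kept with a sublinear survey unless the budget grows.

Three questions remain open. For LT and undirected Coverage, our bounds place the leading constant between $1/32$ and $1/8$. It would also be useful to treat curves that agree up to a known personal scale, such as a user's degree. Finally, a campaign may make offers in a few rounds and observe who accepts, and we do not know how quickly the loss falls with the number of rounds.

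## References

1. Badanidiyuru, A., Kleinberg, R., Singer, Y.: Learning on a budget: posted price mechanisms for online procurement. In: EC (2012)
2. Balkanski, E., Garimidi, P., Gkatzelis, V., Schoepflin, D., Tan, X.: Deterministic budget-feasible clock auctions. In: SODA (2022). arXiv:2107.09239
3. Balkanski, E., Hartline, J.D.: Bayesian budget feasibility with posted pricing. In: WWW (2016). arXiv:1506.04198
4. Charalampopoulos, A., Fotakis, D., Patsilinakos, P., Tolias, T.: A competitive posted-price mechanism for online budget-feasible auctions. arXiv:2502.18265 (2025)
5. Demaine, E.D., Hajiaghayi, M., Mahini, H., Malec, D.L., Raghavan, S., Sawant, A., Zadimoghadam, M.: How to influence people with partial incentives. In: WWW (2014)
6. Dhangwatnotai, P., Roughgarden, T., Yan, Q.: Revenue maximization with a single sample. Games and Economic Behavior **91** (2015)
7. Goel, A., Meyerson, A.: Simultaneous optimization via approximate majorization for concave profits or convex costs. Algorithmica **44** (2006)
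8. Grenander, U.: On the theory of mortality measurement, part II. Skandinavisk Aktuarietidskrift **39** (1956)
9. Gupta, A., Hajiaghayi, M., Räcke, H.: Oblivious network design. In: SODA (2006)
10. He, X., Kempe, D.: Robust influence maximization. In: KDD (2016)
11. Kempe, D., Kleinberg, J., Tardos, É.: Maximizing the spread of influence through a social network. In: KDD (2003)
12. Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions I. Mathematical Programming **14** (1978)
13. Staib, M., Jegelka, S.: Robust budget allocation via continuous submodular functions. In: ICML (2017). arXiv:1702.08791
14. Vondrák, J.: Optimal approximation for the submodular welfare problem in the value oracle model. In: STOC (2008)
15. Yang, Y., Mao, X., Pei, J., He, X.: Continuous influence maximization: what discounts should we offer to social network users? In: SIGMOD (2016)
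16. Zhang, B., Qian, Z., Li, W., Lu, S.: Pricing strategies for maximizing viral advertising in social networks. In: DASFAA 2015, Part II. LNCS, vol. 9050, pp. 418–434. Springer (2015)
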